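# SECANT PRECONDITIONERS WITH BOUNDED STORAGE AND A LOCAL BOUND ON THE NUMBER OF INNER SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inexact Newton method of Martínez (Journal of Computational and Applied Mathematics, 60, pp. 115–125, 1995), the inner linear solver is called only when a quasi-Newton trial step fails to reduce the linear residual by a factor $\theta$. He proved that these failures eventually cease, under hypotheses on the preconditioners that restarted formulae need not satisfy. We construct a multisecant preconditioner that stores $O(m)$ vectors and needs none of those hypotheses, no symmetry and no transposed products.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $I-JC^{-1}$ at the solution, where $J$ is the Jacobian and $C$ is a base preconditioner. Near a nonsingular solution, under Lipschitz assumptions, the asymptotic Q-factor is at most $\sigma_{m+1}$. If $\theta>\sigma_{m+1}$ and the tolerances are small, the number of inner solves in the whole run is at most an explicit integer $N\le\sum_{i\le m}(\sigma_i^2-\sigma_{m+1}^2)/(\theta^2-\sigma_{m+1}^2)$. Convergence is superlinear if $J-C$ has rank at most $m$ at the solution, or if it is compact and $m$ tends to infinity, however slowly.

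For undamped steps and exact inner solves, the threshold $\sigma_{m+1}$ and the count $N$ are optimal, borderline cases aside, within a class of deterministic updating rules. We also find the corresponding threshold for damped steps.

**Key words:** Nonlinear systems, inexact Newton method, secant preconditioners, limited memory, lower bounds.

**AMS:** 65H10

## 1. Introduction.

Consider a large system of nonlinear equations

$$F(x)=0\tag{1.1}$$

with Jacobian $J(x)$. An inexact Newton method (Dembo, Eisenstat and Steihaug [1982]) sets $x_{k+1}=x_k+s_k$, where $s_k$ comes from an iterative solver for $J(x_k)s=-F(x_k)$. The solver is stopped when

$$\|J(x_k)s_k+F(x_k)\|\le\theta_k\|F(x_k)\|\tag{1.2}$$

or, if a preconditioner $B_k$ is available, when

$$\|B_k^{-1}[J(x_k)s_k+F(x_k)]\|\le\theta_k\|B_k^{-1}F(x_k)\|.\tag{1.3}$$

To save inner solves, Martínez [1993, 1995] first tries the step $s_k^0=\lambda_kd_k$, where $d_k=-B_k^{-1}F(x_k)$ and $\lambda_k$ is a damping parameter. Given $\theta\in(0,1)$, this step is *accepted* if

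$$\rho_k\equiv\frac{\|J(x_k)s_k^0+F(x_k)\|}{\|F(x_k)\|}\le\theta.\tag{1.4}$$

Otherwise it is *rejected*, and the inner solver is called.

The main result of Martínez [1995, Theorems 2.3 and 2.5] is that, near a nonsingular solution $x_*$, convergence is superlinear and only finitely many steps are rejected. It assumes that $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded and that the Dennis–Moré condition holds. That condition follows from the secant equation together with $\|B_{k+1}-B_k\|\to0$.

This result does not estimate the number of rejections. Moreover, the formulae proposed for it, such as

$$B_k^{-1}=C(x_k)^{-1}+A_k\tag{1.5}$$

with $C(x)$ a base preconditioner, add a rank-one term to $A_k$ at each iteration. They must therefore be restarted. We show in Section 4 that, with restarts, every step may be rejected.

Several later works bear on these difficulties. Bergamaschi, Bru, Martínez and Putti [2006] gave conditions under which Broyden updates keep the preconditioned matrices near the identity. Lin, Ye and Zhang [2021] obtained explicit superlinear rates for Broyden's methods. Like the Hilbert space theory of Griewank [1987], their analysis retains all the updates.

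For monotone problems, Jiang and Mokhtari [2024] and Obzherin et al. [2026] correct a Jacobian model using failed trial steps. The latter paper is the closest to our count. It bounds the failures within one iteration in terms of Frobenius norms and the shortest failed step, and it may store as many directions as there are unknowns.

With fixed storage, Gao, Mokhtari and Koppel [2023] obtain a superlinear rate in strongly convex minimization, under a hypothesis on the error matrices generated by the method. Quasi-Newton corrections are compressed by low-rank approximation in van de Rotten and Verduyn Lunel [2015] and Berglund and Johansson [2024]. We know of no earlier result that gives the rate of the best rank-$m$ correction, or a sharp count of rejections, for general nonsymmetric systems with fixed storage.

In this paper we obtain both. Let $\sigma_i$ be the singular values of $I-J(x_*)C(x_*)^{-1}$, so that

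$$\sigma_{m+1}=\inf_{\operatorname{rank}A\le m}\|I-J(x_*)[C(x_*)^{-1}+A]\|.$$

Put $\hat\sigma_i=\max\{\sigma_i,\sigma_{m+1}\}$. For $\theta>\sigma_{m+1}$, let $N$ be the largest nonnegative integer such that

$$\hat\sigma_1^2+\cdots+\hat\sigma_N^2\ge N\theta^2.\tag{1.6}$$

Subtracting $N\sigma_{m+1}^2$ from both sides gives

$$N\le\sum_{i=1}^m\frac{\sigma_i^2-\sigma_{m+1}^2}{\theta^2-\sigma_{m+1}^2}.\tag{1.7}$$

We assume that $J$ and $C$ are invertible and Lipschitz at $x_*$, and that $x_0$ is close to $x_*$. With $O(m)$ stored vectors, our method has asymptotic Q-factor at most $\sigma_{m+1}$. If $\theta>\sigma_{m+1}$ and its tolerances are small, it rejects at most $N$ steps. When $\sigma_{m+1}=0$, we recover both conclusions of Martínez's theorem without any hypothesis on the generated preconditioners.

Section 2 contains the algorithm and these results. Section 3 gives matching lower bounds for a class of deterministic updating rules with exact inner solves. Section 4 treats an inner solver with bounded storage, a self-scaling variant and the restarted formula. Section 5 lists the remaining limitations.

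## 2. Main Algorithm.

We work in a real Hilbert space $X$, for instance $\mathbb R^n$. The adjoint of $T$ is written $T^T$, and $\sigma_i(T)=\inf\{\|T-A\|:\operatorname{rank}A<i\}$. For matrices these are the singular values, followed by zeros. We write $c_+=\max\{c,0\}$ and

$$E(x)=I-J(x)C(x)^{-1}.$$

The memory of the method is a finite-dimensional subspace $S$. Given a point $z$, choose a basis of $S$, the columns of $Z$, such that $U=J(z)Z$ has orthonormal columns. Let $G=U^TC(z)Z$ and $\gamma\in(0,1)$. Obtain $G+\Delta$ from a singular value decomposition of $G$ by raising to $\gamma$ all singular values smaller than $\gamma$. Thus $\|\Delta\|\le\gamma$ and $\|(G+\Delta)^{-1}\|\le1/\gamma$. Define

$$H(z,S,\gamma)=C(z)^{-1}(I-UU^T+U\Delta U^T)+ZU^T.\tag{2.1}$$

This operator differs from $C(z)^{-1}$ by a term of rank at most $\dim S$. For $\Delta=0$ it is the multisecant "Broyden-bad" formula (see Fang and Saad [2009]), with the secant equations $HU=Z$ formed from Jacobian-vector products. The term $\Delta$ ensures invertibility.

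The *compression of $S$ to dimension $m$ at $z$* is $S$ itself if $\dim S\le m$. Otherwise it is the span of $Zc_1,\dots,Zc_m$, where the $c_i$ are orthonormal right singular vectors for the $m$ largest singular values of $E(z)U$. Retaining approximate singular vectors is a known device in Krylov subspace recycling. See Soodhalter, de Sturler and Kilmer [2020].

The parameters of the algorithm are:

- a number $\theta\in(0,1)$;
- a nonincreasing sequence $\delta_j\in(0,1)$ that tends to zero;
- integers $1\le m_0\le m_1\le\cdots$ and $L_j\ge1$.

Iterations are grouped in cycles $j=0,1,\dots$. Cycle $j$ starts at an iterate $z_j$ with a subspace $S_j$, and uses $B_k^{-1}=H_j\equiv H(z_j,S_j,\delta_j)$ throughout. Initially $z_0=x_0$ and $S_0=\{0\}$. The algorithm stops if $F(x_k)=0$. Otherwise iteration $k$, in cycle $j$, is as follows.

**Step 1.** Compute $d_k=-H_jF(x_k)$ and $s_k^0=\lambda_kd_k$, where $\lambda_k$ is any number such that

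$$\|J(x_k)s_k^0+F(x_k)\|\le\|J(x_k)d_k+F(x_k)\|.\tag{2.2}$$

**Step 2.** If (1.4) holds, set $s_k=s_k^0$. Otherwise, let $q$ be the number of earlier rejections. Find $s_k$ satisfying either (1.2) with $\theta_k=\delta_q$, or (1.3) with $\theta_k=\delta_q\delta_j$.

**Step 3.** Set $x_{k+1}=x_k+s_k$. Set the *anchor* $a$ equal to $k$ if this is the first iteration of the cycle, or if the step was rejected, or if $\rho_k>\rho_a+\delta_j$.

**Step 4.** End the cycle if the step was rejected. Also end it if it has lasted at least $L_j$ iterations and $\|F(x_{k+1})\|\le\delta_j\|F(x_a)\|$. When the cycle ends, set

$$z_{j+1}=x_{k+1},\qquad S_j^+=S_j+\operatorname{span}\{x_a-z_{j+1}\},$$

and let $S_{j+1}$ be the compression of $S_j^+$ to dimension $m_j$ at $z_{j+1}$.

The anchor marks a nearly worst trial step of the cycle. The long secant $x_a-z_{j+1}$ approximates $J(x_*)^{-1}F(x_a)$, which is the information that this step lacked. Condition (2.2) holds for $\lambda_k=1$ and for the parameter that minimizes the true residual. The parameter that minimizes the preconditioned residual may be used whenever it satisfies (2.2).

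If $m_j\equiv m$, the outer iteration stores $O(m)$ vectors. With either of the first two damping choices, an accepted step costs one evaluation of $F$, one product with $J$, one solve with $C$ and $O(m)$ vector operations. A change of cycle costs at most $2m+2$ products with $J$, $O(m)$ products and solves with $C$, $O(m^2)$ vector operations and factorizations of order at most $m+1$. Its average cost per iteration tends to zero if $L_j\to\infty$ and the rejections cease.

**Local assumptions.** We assume that $F\in C^1(\Omega)$, where $\Omega$ is an open ball centered at $x_*$, and that $F(x_*)=0$. Write $J_*=J(x_*)$, $C_*=C(x_*)$, $E_*=E(x_*)$ and $\sigma_i=\sigma_i(E_*)$. We assume that, for some $\Lambda\ge1$ and all $x\in\Omega$,

$$\|J(x)^{\pm1}\|\le\Lambda,\quad\|C(x)^{\pm1}\|\le\Lambda,\quad\|J(x)-J_*\|+\|C(x)-C_*\|\le\Lambda\|x-x_*\|.\tag{2.3}$$

These bounds hold on a small ball whenever $J$ and $C$ are invertible and Lipschitz at $x_*$. We do not require $C_*$ to be close to $J_*$.

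The letter $K$ denotes constants that depend only on $\Lambda$ and $\theta$, and may change from line to line. Put $e(x)=\|J_*(x-x_*)\|$ and $e_k=e(x_k)$. Integration of (2.3) gives

$$\|F(x)-J_*(x-x_*)\|\le Ke(x)^2.\tag{2.4}$$

In particular, $e(x)/2\le\|F(x)\|\le2e(x)$ when $e(x)$ is small.

Given $\bar\delta>0$, we denote by $j_0$ the number of indices $j$ with $\delta_j>\bar\delta$. It is always finite, and it is zero if $\delta_0\le\bar\delta$. Asymptotic statements refer to runs that do not terminate.

We begin with the properties of (2.1).

**Lemma 2.1.** *Let $x,z\in\Omega$, $H=H(z,S,\gamma)$ and $P=UU^T$. Let $Q$ be the orthogonal projector onto $(J_*S)^\perp$. Then $H$ is invertible, $\|H\|\le K$, $\|H^{-1}\|\le K/\gamma$, and*

$$\|I-J(z)H-E(z)(I-P)\|\le\Lambda^2\gamma,\tag{2.5}$$

$$\|I-J(x)H-E_*Q\|\le K(\gamma+e(x)+e(z)).\tag{2.6}$$

**Proof.** Since $\|Z\|\le\Lambda$, we have $\|H\|\le K$. The operator $C(z)H$ is the identity on $\ker P$, and

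$$C(z)HU=U(G+\Delta)+(I-P)C(z)Z.$$

So it is block triangular, with diagonal blocks $G+\Delta$ and $I$ and an off-diagonal block of norm at most $\Lambda^2$. This gives the bound on $H^{-1}$. Inequality (2.5) follows from

$$I-J(z)H=E(z)(I-P)-J(z)C(z)^{-1}U\Delta U^T.$$

Put $P_*=I-Q$. Since $J(z)^{-1}P$ maps into $S$, we have $QP=Q(J(z)-J_*)J(z)^{-1}P$. Hence $\|PQ\|=\|QP\|\le Ke(z)$. In the same way, $\|(I-P)P_*\|\le Ke(z)$. Therefore $P-P_*=PQ-(I-P)P_*$ has norm at most $Ke(z)$. Now (2.6) follows from (2.3) and (2.5). $\square$

Local linear convergence follows by the argument of Dembo, Eisenstat and Steihaug [1982]. As in Martínez [1995], finitely many loose tolerances are absorbed by shrinking the neighborhood.

**Theorem 2.1.** *Suppose that the local assumptions hold, and fix $t\in(\theta,1)$. For every sufficiently small $\bar\delta$ there is $\varepsilon>0$ with the following property. If $e_0\le\varepsilon$, the algorithm is well defined, every cycle is finite, and $e_{k+1}\le te_k$ except possibly at the first $j_0$ rejections. Moreover, with $\Gamma=(K/t)^{j_0}$,*

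$$e_k\le\Gamma t^ke_0,\qquad D\equiv\sum_ke_k\le\frac{\Gamma e_0}{1-t}.\tag{2.7}$$

**Proof.** Let $\eta_k=\|J(x_k)s_k+F(x_k)\|/\|F(x_k)\|$. At an accepted step, $\eta_k=\rho_k\le\theta$. At a rejection, $\eta_k\le K\delta_q$ under either stopping test, because $\|H_j\|\|H_j^{-1}\|\le K/\delta_j$. In particular, $\|s_k\|\le Ke_k$. The identity

$$J_*(x_{k+1}-x_*)=[J_*(x_k-x_*)-F(x_k)]+[F(x_k)+J(x_k)s_k]+[J_*-J(x_k)]s_k$$

then gives, for small $e_k$,

$$e_{k+1}\le(\eta_k+Ke_k)e_k.\tag{2.8}$$

Take $\bar\delta$ so small that $\eta_k\le\theta$ at all rejections with $q\ge j_0$. Take $\varepsilon_1$ so small that the set $\{e(x)\le\varepsilon_1\}$ lies in $\Omega$, the preceding estimates hold there, and $K\varepsilon_1\le t-\theta$ in (2.8).

While the iterates remain in this set, $e_{k+1}\le te_k$, except at the first $j_0$ rejections, where $e_{k+1}\le Ke_k$ with $K\ge1$. If $\Gamma\varepsilon\le\varepsilon_1$, induction shows that they do remain there and satisfy (2.7).

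An infinite cycle would contain only accepted steps. Its anchor could change only finitely often, since each change raises $\rho_a\le\theta$ by more than $\delta_j$. As $F(x_k)\to0$, Step 4 would then end the cycle. $\square$

Next we need a measure of what the memory has learned. Define $\alpha_i(S,z)=\sigma_i(E(z)U)$ and $\alpha_i(S)=\alpha_i(S,x_*)$. Clearly $\alpha_i(S)\le\sigma_i$. For $i\le\dim S$, the max-min characterization of singular values gives

$$\alpha_i(S,z)=\max_{\substack{S'\subset S\\ \dim S'=i}}\ \min_{0\ne s\in S'}\frac{\|E(z)J(z)s\|}{\|J(z)s\|}.$$

By (2.3), each quotient changes by at most $Ke(z)$ when $z$ is replaced by $x_*$. Hence

$$|\alpha_i(S,z)-\alpha_i(S)|\le Ke(z).\tag{2.9}$$

For $\tau\ge0$, put

$$\Psi(S)=\sum_i(\alpha_i(S)^2-\tau^2)_+.$$

**Lemma 2.2.** *Let $S^+=S+\operatorname{span}\{s\}$ and $y=J_*s$, and let $Q$ be as in Lemma 2.1. Put $\beta=\|E_*Qy\|/\|Qy\|$, with $\beta=0$ if $Qy=0$. Then*

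$$\Psi(S^+)\ge\Psi(S)+(\beta^2-\tau^2)_+.\tag{2.10}$$

*If $S'$ is the compression of $S^+$ to dimension $m$ at $z$, then*

$$\alpha_i(S')\ge\alpha_i(S^+)-Ke(z),\qquad i=1,\dots,m.\tag{2.11}$$

**Proof.** By Ky Fan's principle, the sum of the $p$ largest eigenvalues of a symmetric matrix is the maximum of the sum of its quadratic form over $p$ orthonormal vectors. Therefore $\Psi(S)$ is the maximum of $\sum_v(\|E_*v\|^2-\tau^2)$ over all orthonormal subsets of $J_*S$, including the empty one.

A maximizing set is also admissible for $S^+$. If $\beta>\tau$, we add to it the vector $Qy/\|Qy\|$, which lies in $J_*S^+$ and is orthogonal to $J_*S$. This proves (2.10).

By construction, $\alpha_i(S',z)=\alpha_i(S^+,z)$ for $i\le m$. So (2.11) follows from (2.9). $\square$

Let $\beta_j$ be the number $\beta$ for the enlargement from $S_j$ to $S_j^+$. Let $\omega_j=\delta_q$ if cycle $j$ ends with a rejection preceded by $q$ others, and $\omega_j=\delta_j$ otherwise. Since $q\le j$, we have $\omega_j\ge\delta_j$. Since each value of $q$ occurs at most once, $\omega_j\to0$.

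The following theorem takes the place of the Dennis–Moré condition. A poor trial step raises $\Psi$, while compression hardly lowers it. The summation of the errors follows the bounded deterioration argument of Broyden, Dennis and Moré [1973].

**Theorem 2.2.** *In the setting of Theorem 2.1, every iteration $k$ of a completed cycle $j$ satisfies*

$$\rho_k\le\beta_j+K(\omega_j+e(z_j)).\tag{2.12}$$

*If $p=m_{j_1}$ for some index $j_1$, and $\tau\ge\sigma_{p+1}$, then*

$$\sum_{j\ge j_1}(\beta_j^2-\tau^2)_+\le\sum_{i=1}^p(\sigma_i^2-\tau^2)_++KpD.\tag{2.13}$$

**Proof.** Let $a$ be the final anchor of cycle $j$. The value of $\rho$ at the anchor never decreases during a cycle, so Step 3 gives $\rho_k\le\rho_a+\delta_j$. All steps from $z_j$ to $x_a$ were accepted, so $e_a\le e(z_j)$. We also have

$$e(z_{j+1})\le K(\omega_j+e_a)e_a.$$

This follows from (2.8) if the cycle ends with a rejection, and from (2.4) and the test in Step 4 otherwise.

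Put $r=F(x_a)$ and $y=J_*(x_a-z_{j+1})$. By (2.4),

$$\|y-r\|\le Ke_a^2+e(z_{j+1})\le K(\omega_j+e(z_j))\|r\|.$$

Let $Q$ be the projector onto $(J_*S_j)^\perp$. Using (2.2), (2.6) and $\beta_j\le\|E_*\|\le K$, we obtain

$$\begin{aligned}\rho_a\|r\|&\le\|(I-J(x_a)H_j)r\|\\&\le\|E_*Qy\|+K(\omega_j+e(z_j))\|r\|\\&\le\beta_j\|y\|+K(\omega_j+e(z_j))\|r\|\\&\le[\beta_j+K(\omega_j+e(z_j))]\,\|r\|.\end{aligned}$$

This proves (2.12).

For every $S$ and $i>p$ we have $\alpha_i(S)\le\sigma_{p+1}\le\tau$. So only the first $p$ terms of $\Psi$ can be nonzero. The function $c\mapsto(c^2-\tau^2)_+$ is nondecreasing and $2\sigma_1$-Lipschitz on $[0,\sigma_1]$. Since $m_j\ge p$ for $j\ge j_1$, Lemma 2.2 gives

$$\Psi(S_{j+1})\ge\Psi(S_j)+(\beta_j^2-\tau^2)_+-Kp\,e(z_{j+1}).$$

We sum over $j\ge j_1$ and use $0\le\Psi\le\sum_{i\le p}(\sigma_i^2-\tau^2)_+$ to get (2.13). $\square$

We can now prove the main result. Let $\sigma_\infty=\lim_j\sigma_{m_j+1}$. For fixed storage $m_j\equiv m$, this is $\sigma_{m+1}$.

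**Theorem 2.3.** *Suppose that the local assumptions hold. There are $\bar\delta>0$ and $\varepsilon>0$ such that, if $e_0\le\varepsilon$, the iterates converge to $x_*$ and the following statements hold.*

*(a) We have $\limsup\rho_k\le\sigma_\infty$ and*

$$\limsup_{k\to\infty}\frac{e_{k+1}}{e_k}\le\min\{\theta,\sigma_\infty\}.$$

*If $\theta>\sigma_\infty$, then $s_k=s_k^0$ for all large $k$.*

*(b) Suppose that $\operatorname{rank}(J_*-C_*)\le m_j$ for some $j$, or that $J_*-C_*$ is compact and $m_j\to\infty$. Then the convergence is Q-superlinear and $s_k=s_k^0$ for all large $k$.*

*(c) Let $m=m_0$ and $\theta>\sigma_{m+1}$, and define $N$ by (1.6). Then at most $N+j_0$ steps are rejected. In particular, at most $N$ are rejected if $\delta_0\le\bar\delta$.*

*The number $\bar\delta$ depends only on $\Lambda$, $\theta$ and $\sigma_1,\dots,\sigma_{m_0+1}$. The number $\varepsilon$ depends also on $m_0$, $j_0$ and the radius of $\Omega$. Neither depends otherwise on the dimension.*

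**Proof.** We apply Theorem 2.1 with $t=(1+\theta)/2$.

(a) Given $\tau>\sigma_\infty$, choose $j_1$ with $\sigma_{m_{j_1}+1}\le\tau$. The series in (2.13) converges, so $\limsup\beta_j\le\tau$. Since cycles are finite, (2.12) gives $\limsup\rho_k\le\tau$. Letting $\tau$ decrease to $\sigma_\infty$ proves the first and last claims.

At accepted steps, $\eta_k=\rho_k\le\theta$. If there are infinitely many rejections, then $\eta_k\to0$ along them. The bound on the Q-factor now follows from (2.8).

(b) Since $E_*=(C_*-J_*)C_*^{-1}$, either hypothesis gives $\sigma_\infty=0$.

(c) By the maximality of $N$, there is $\theta'\in(0,\theta)$ such that

$$\sum_{i=1}^{N+1}\hat\sigma_i^2<(N+1)\theta'^2.\tag{2.14}$$

Choose $\bar\delta$, and then $\varepsilon$, so that $K(\bar\delta+\Gamma\varepsilon)\le\theta-\theta'$, with $K$ as in (2.12). Every rejection after the first $j_0$ then ends a cycle with $\beta_j\ge\theta'$.

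Take $j_1=0$ and $\tau=\hat\sigma_{N+1}\ge\sigma_{m+1}$. Since $\sigma_i\le\hat\sigma_i$ and the $\hat\sigma_i$ are nonincreasing,

$$\sum_i(\sigma_i^2-\tau^2)_+\le\sum_{i=1}^{N+1}\hat\sigma_i^2-(N+1)\tau^2.$$

If there were $N+1$ cycles with $\beta_j\ge\theta'$, then (2.13) would give

$$(N+1)\theta'^2\le\sum_{i=1}^{N+1}\hat\sigma_i^2+KmD.$$

By (2.7), this contradicts (2.14) when $\varepsilon$ is small. $\square$

The algorithm does not use the numbers $\sigma_i$, and no gap between $\sigma_m$ and $\sigma_{m+1}$ is needed. In $\mathbb R^n$ with $m=n$, part (b) applies to every base preconditioner satisfying (2.3).

## 3. Lower bounds.

In this section $C$ is constant and the inner solves are exact, as both (1.2) and (1.3) allow.

A *rule* is a deterministic procedure for choosing the preconditioners. It sees the iterates and the values of $F$ at them. At each iteration it may request finitely many products $J(x_i)v$ at iterates already computed. The product needed in (1.4) counts among these. Before $F(x_k)$ is revealed, the rule fixes an operator-valued map $r\mapsto M_k(r)$ that is continuous in norm at $r=0$. It uses $B_k^{-1}=M_k(F(x_k))$ whenever $F(x_k)$ is small enough.

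Some restriction of this kind is necessary. Without it, one could solve the Newton equation and encode the solution in a rank-one correction. Broyden's formulae are rules when their denominators do not vanish at $r=0$. The Main Algorithm also defines a rule, because $F(x_k)$ affects $B_k$ only through the residual test in Step 4, which all small values pass.

The next lemma shows that, after an exact Newton step, the new residual can point in any direction.

**Lemma 3.1.** *Let $J_*$ be invertible. Let the vectors $u_k=J_*^{-1}r_k$ satisfy $\|u_0\|\le1/10$ and $\|u_{k+1}\|\le\|u_k\|^2$. Given $x_0$, put $x_{k+1}=x_k-u_k$ and $x_*=\lim x_k$. Then there is $F\in C^1(X)$ with*

$$F(x_*)=0,\qquad F(x_k)=r_k,\qquad J(x_k)=J(x_*)=J_*,$$

*and $\|J(x)-J_*\|\le c\|J_*\|\|x-x_*\|$, where $c$ is an absolute constant.*

**Proof.** We have $\|x_{k+1}-x_*\|\le\frac{10}9\|u_k\|^2\le\frac19\|u_k\|$. For $u_k\ne0$, consider the ball with center $x_k$ and radius $\|u_k\|/3$. Its points lie at distance between $\frac59\|u_k\|$ and $\frac{13}9\|u_k\|$ from $x_*$. So these balls are disjoint and can accumulate only at $x_*$.

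Let $\chi(x)\in[0,1]$ be a fixed smooth function of $\|x\|^2$, equal to one near zero and to zero for $\|x\|\ge1/3$. Define

$$F(x)=J_*(x-x_*)-\sum_{u_k\ne0}\chi\Big(\frac{x-x_k}{\|u_k\|}\Big)J_*(x_{k+1}-x_*).$$

The values and derivatives at the $x_k$ are as required. On its ball, the $k$-th term is $O(\|J_*\|\|x-x_*\|^2)$ and its derivative is $O(\|J_*\|\|x-x_*\|)$, with absolute constants. This gives the remaining claims. $\square$

The problems below satisfy the local assumptions. By taking $r_0$ small, we can place $x_0$ as close to $x_*$ as we wish, with $\Lambda$ and the radius of $\Omega$ fixed. Define

$$\sigma^\sharp=\inf_{\mu\in\mathbb R}\sigma_{m+1}(I-\mu J_*C_*^{-1}).$$

**Theorem 3.1.** *Fix a rule, and suppose that the inner solves are exact.*

*(a) Let invertible $J_*$ and $C$ be given, with $\theta<\sigma_{m+1}$. Suppose that $\lambda_k=1$ and that $M_k(0)-C^{-1}$ always has rank at most $m$. Then every step is rejected on some problem with $J(x_*)=J_*$.*

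*(b) Let invertible $J_*$ and $C$ be given, with $\theta<\sigma^\sharp$. Suppose that $M_k(0)$ is always invertible and differs from a multiple of $C^{-1}$ by rank at most $m$. Then the same conclusion holds for arbitrary damping.*

*(c) Let $X=\ell^2$, $C=I$ and $\lambda_k=1$. Suppose that $M_k(0)-I$ always has finite rank. Let $b_1\ge\cdots\ge b_N\ge0$ satisfy $\sum b_i^2>N\theta^2$. Then the first $N$ steps are rejected on some problem for which $E_*$ has singular values $b_1,\dots,b_N,0,\dots$.*

**Proof.** In each case we choose $r_k=t_kf_k$, with $\|f_k\|=1$, after the rule has fixed $M_k$. We take $t_k>0$ small enough for Lemma 3.1, which then supplies a function consistent with all the data. Since the rule is deterministic, it reproduces the constructed run on that function. This is the resisting oracle technique of Nemirovsky and Yudin [1983].

(a) Answer all product requests using $J_*$. Since $\|I-J_*M_k(0)\|\ge\sigma_{m+1}>\theta$, there is a unit vector $f_k$ with $\|f_k-J_*M_k(0)f_k\|>\theta$. By continuity, $\rho_k>\theta$ when $t_k$ is small.

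(b) Answer the requests in the same way, and put $T=J_*M_k(0)$. Then $\|I-\lambda T\|\ge\sigma^\sharp>\theta$ for every $\lambda$. We need a single vector that is bad for all $\lambda$. For matrices its existence is known (Greenbaum and Gurvits [1994]). We include a proof valid in $X$.

Let $\varphi(v,\lambda)=\|v-\lambda Tv\|^2-\theta^2\|v\|^2$. Suppose that $I_v=\{\lambda:\varphi(v,\lambda)\le0\}$ is nonempty for every $v\ne0$. These compact intervals have no common point, so two of them, $I_{v_1}$ and $I_{v_2}$, are disjoint. Take $\bar\lambda$ strictly between them.

The quadratic form $\varphi(\cdot,\bar\lambda)$ is positive at $v_1$ and $v_2$. After changing the sign of $v_2$ if necessary, it is positive on the whole segment joining them. By convexity in $\lambda$, the derivative $\partial_\lambda\varphi(\cdot,\bar\lambda)$ has opposite signs at the endpoints. So it vanishes at a point $v$ of the segment. Then $\min_\lambda\varphi(v,\lambda)=\varphi(v,\bar\lambda)>0$, a contradiction.

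Hence some unit vector $f_k$ has distance greater than $\theta$ from the line spanned by $Tf_k$. Since $Tf_k\ne0$, this remains true for the line spanned by $J_*M_k(t_kf_k)f_k$ when $t_k$ is small.

(c) Every real symmetric matrix is orthogonally similar to one with constant diagonal (Horn [1954]). So there are vectors $w_0,\dots,w_{N-1}$ whose Gram matrix has eigenvalues $b_i^2$, and whose norms all exceed $\theta$. We shall construct orthonormal vectors $f_i$, orthogonal to all the $w_l$, and set

$$E_*=\sum_{i<N}w_if_i^T,\qquad J_*=I-E_*.$$

Then $E_*$ has the required singular values, $E_*^2=0$, and $J_*^{-1}=I+E_*$.

When $f_0,\dots,f_{k-1}$ have been chosen, answer a request $v$ by $v-\sum_{i<k}\langle f_i,v\rangle w_i$. Once $M_k$ is fixed, choose a unit vector $f_k$ in $\ker(M_k(0)-I)$ that is orthogonal to all the $w_l$, all earlier $f_i$ and all earlier requests. These are finitely many linear conditions, so the choice is possible. All answers agree with the final $J_*$, and the exact Newton step is $-t_k(f_k+w_k)$. Moreover,

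$$\rho_k\ge\|w_k\|-(1+b_1)\|M_k(t_kf_k)f_k-f_k\|>\theta$$

for small $t_k$. We finish by taking $r_k=0$ for $k\ge N$. $\square$

Now take $b_i=\hat\sigma_i$ in (c), and suppose that the inequality in (1.6) is strict. Then $N$ is the exact worst-case number of rejections, for these rules, over problems whose first $m+1$ singular values are at most $\sigma_1,\dots,\sigma_{m+1}$. The lower bound allows corrections of any finite rank, while Theorem 2.3 attains it with rank $m$.

## 4. Some particular methods.

Throughout this section $m_j\equiv m$.

**1. An inner solver with bounded storage.** Theorem 2.3 allows any inner solver. The following one keeps the storage of the whole method at $O(m)$ vectors.

At a rejection, put $x=x_k$ and $\gamma=\delta_q$, and let $\tilde S$ be a working copy of $S_j$. A *phase* forms $H=H(x,\tilde S,\gamma)$, starts from $g_0=-F(x)$, and computes

$$h_l=Hg_l,\qquad y_l=J(x)h_l,\qquad g_{l+1}=g_l-y_l.$$

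As soon as $\|g_l\|\le\gamma\|g_0\|$, the solver returns $s_k=h_0+\cdots+h_{l-1}$, which satisfies (1.2). If it first finds $\|y_{l+1}\|>\theta\|y_l\|$, the phase is *interrupted*. In that case $\tilde S$ is replaced by the compression of $\tilde S+\operatorname{span}\{h_l\}$ to dimension $m$ at $x$, and a new phase starts.

**Theorem 4.1.** *Suppose that the local assumptions hold, that $\theta>\sigma_{m+1}$, and that $\delta_0$ and $e_0$ are small enough. Then every inner solve terminates. All the inner solves of the run together use at most*

$$K\,N(N+1)\,[\,m+\log(1/\delta_N)\,]$$

*Jacobian-vector products.*

**Proof.** We have $y_l=J(x)Hg_l$ and $y_{l+1}=(I-J(x)H)y_l$. As long as a phase is not interrupted, Lemma 2.1 gives

$$\|g_l\|\le(K/\gamma)\|y_l\|\le(K/\gamma)\theta^l\|g_0\|.$$

So a phase, including its preparation, uses at most $K[m+\log(1/\gamma)]$ products.

Let $\theta'$ be as in (2.14), and let $\Lambda^2\delta_0\le\theta-\theta'$. At an interruption, (2.5) gives $\|E(x)(I-P)y_l\|>\theta'\|y_l\|$. Thus (2.10) applies with $\beta>\theta'$, and with $J(x),E(x)$ in place of $J_*,E_*$.

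For small $e_0$, the strict inequality (2.14) also holds when the $\hat\sigma_i$ are computed from $E(x)$. Take $\tau=\hat\sigma_{N+1}$ for these values. Compression at $x$ leaves the corresponding $\Psi$ unchanged, because the discarded singular value is at most $\tau$. The argument of Theorem 2.3(c), now without an error term, shows that there are at most $N$ interruptions.

Each call therefore terminates within $N+1$ phases. By Theorem 2.3(c) there are at most $N$ calls, so $\gamma\ge\delta_N$ in all of them. $\square$

**2. A self-scaling method.** Theorem 3.1(b) leaves room for lowering the threshold from $\sigma_{m+1}$ to $\sigma^\sharp$. This can be done without knowing the best scale, and without any convexity of $\mu\mapsto\sigma_{m+1}(I-\mu J_*C_*^{-1})$.

Fix $\tau\in(0,\theta)$. In cycle $j$, use $C/\mu_j$ in place of $C$. Start with $\mu_0=1$ and $\nu=-\infty$. In Step 4, if $\dim S_j^+\le m$, set $\mu_{j+1}=\mu_j$. Otherwise form $U$ from $S_j^+$ at $z=z_{j+1}$, and let $\mu_{j+1}$ be the smallest $\mu\ge\nu$ such that

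$$\sigma_{m+1}\big([I-\mu J(z)C(z)^{-1}]U\big)\le\tau.\tag{4.1}$$

In this second case, also set $\nu=\mu_{j+1}$. The compression is carried out with $C/\mu_{j+1}$. Condition (4.1) can be tested using Gram matrices of order $m+1$ and needs no additional products.

**Theorem 4.2.** *Suppose that the local assumptions hold and that $\sigma^\sharp<\tau<\theta$. If $\bar\delta$, and then $e_0$, are small enough, the self-scaling method is well defined and converges to $x_*$. It satisfies $\limsup e_{k+1}/e_k\le\tau$, and it rejects at most $j_0+Km/(\theta-\tau)$ steps.*

**Proof.** Choose $\mu_*$ with $\sigma_{m+1}(I-\mu_*J_*C_*^{-1})<\tau$. For $z$ near $x_*$, this value satisfies (4.1) for every $U$. By induction $\nu\le\mu_*$, so the set of candidates is never empty.

If $\mu$ satisfies (4.1), then $\|v-\mu J(z)C(z)^{-1}v\|\le\tau$ for some unit vector $v$. Hence

$$(1-\theta)/\Lambda^2\le|\mu|\le2\Lambda^2.$$

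The set of candidates is therefore compact, and its minimum exists. The operators $C/\mu_j$ satisfy (2.3) with a common constant that depends only on $\Lambda$ and $\theta$. So the proofs of Theorem 2.1 and of (2.12) apply unchanged, with $\beta_j$ computed at the scale $\mu_j$. After the first use of (4.1) the scales are nondecreasing, and thus $\sum_j|\mu_{j+1}-\mu_j|\le K$.

Let $\Psi_j$ be the function $\Psi$ at the scale $\mu_j$. Changing the scale alters each $\alpha_i(S_j^+)$ by at most $K|\mu_{j+1}-\mu_j|$. At the new scale, (4.1) and (2.9) give $\alpha_{m+1}(S_j^+)\le\tau+Ke(z_{j+1})$. This bound is trivial if $\dim S_j^+\le m$. With Lemma 2.2 we obtain

$$\Psi_{j+1}(S_{j+1})\ge\Psi_j(S_j)+(\beta_j^2-\tau^2)_+-Km\big(|\mu_{j+1}-\mu_j|+e(z_{j+1})\big).$$

We have $\Psi_j(S_j)\le Km$, and $D\le1$ for small $e_0$. It follows that $\sum_j(\beta_j^2-\tau^2)_+\le Km$.

By (2.12), $\limsup\rho_k\le\tau$, and (2.8) gives the rate. For small $\bar\delta$ and $e_0$, every rejection after the first $j_0$ has $\beta_j\ge(\theta+\tau)/2$. It therefore contributes at least $\theta(\theta-\tau)/4$ to the sum, which gives the count. $\square$

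Since $\tau$ can be arbitrarily close to $\theta$, Theorems 3.1(b) and 4.2 identify $\sigma^\sharp$ as the threshold for rank-$m$ rules that may use scaling and damping.

**3. The restarted "Broyden-bad" formula.** Consider (1.5) with $C=I$ and the structured Broyden-bad update of Martínez [1995, Section 3]. Suppose that restarts leave at most the latest $m$ pairs in use. Then

$$B_k^{-1}=I+\sum_i v_iy_i^T,\qquad y_i=F(x_{i+1})-F(x_i),$$

for certain vectors $v_i$, where the indices lie in $\{k-m,\dots,k-1\}$.

Let $f_0,\dots,f_m,w$ be an orthonormal basis of $\mathbb R^{m+2}$. Choose $c>0$ with $c/\sqrt{1+c^2}>\theta$, and put

$$J_*=I-c\,w(f_0+\cdots+f_m)^T.$$

In Lemma 3.1 take $r_k=t_kf$, where $f=f_{k\bmod(m+1)}$. When $r_k$ is replaced by zero, all the stored $y_i$ are nonzero and orthogonal to $f$. So $M_k$ is continuous at zero and $M_k(0)f=f$. Also,

$$\min_\lambda\|f-\lambda J_*f\|=c/\sqrt{1+c^2}>\theta.$$

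If the $t_k$ decrease fast enough and the inner solves are exact, every step is therefore rejected, whatever the damping. Yet $E_*$ has rank one. On the same problem, the Main Algorithm with a one-dimensional memory converges locally and superlinearly, with finitely many rejections.

## 5. Final remarks.

The upper bounds concern the particular preconditioner (2.1). The last example shows that they do not extend to all limited-memory secant formulae. When the storage is fixed and $\sigma_{m+1}>0$, we have proved only a linear rate.

The lower bounds concern the rules of Section 3 with exact inner solves. They do not cover randomized rules or polynomial preconditioners, and the count in Theorem 3.1(c) does not cover rules that use transposed products. We have not settled the borderline cases $\theta=\sigma_{m+1}$ and $\theta=\sigma^\sharp$, the case of equality in (1.6), or the exact count for damped steps.

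All the results are local and assume exact arithmetic. Globalization and numerical performance remain to be studied.
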